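# Convex reconstruction of randomly placed, perfectly correlated dipoles from a nearly minimal number of MEG sensors in a spherical head

Claude

*Autonomous unpublished manuscript*

## Abstract

The global minimum of the Champagne cost function can reconstruct a number of correlated dipoles proportional to the number of sensors $d_b$, but correlations can create local minima. We show that, for typical sources, one convex upper bound on this cost attains the same capacity up to a logarithmic factor. The bound amounts to a steep depth weighting that does not depend on the data.

We assume a spherical conductor, radial magnetometers evenly covering a fixed cap, and sources in a spherical shell of any fixed thickness. The locations are random with bounded density and obey a separation rule that excludes a vanishing fraction of the volume. The polarities are also random. Then, with high probability, order $d_b/\log d_b$ dipoles are recovered exactly from noiseless data. Their axes, amplitudes and time courses are arbitrary, and one time sample suffices. Without random polarities the guarantee covers order $d_b^{7/8}$ dipoles. It also covers every configuration whose spacing is at least a constant times $d_b^{-1/4}$.

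The estimate is stable once the signal-to-noise ratio is exponential in $\sqrt{d_a\log d_a}$, where $d_a$ is the number of dipoles. We prove that this exponent and the steepness of the weighting are necessary up to the logarithmic factor. All results are asymptotic.

## Introduction

In magnetoencephalography (MEG), a recording $B\in\mathbb R^{d_b\times d_t}$ from $d_b$ sensors at $d_t$ time points is modeled as

$$B=\sum_i L_iS_i+\mathcal E. \tag{1}$$

Here $L_i$ is the lead-field of a candidate location, $S_i$ holds the orientation and time course of the dipole there, and $\mathcal E$ is noise plus interference. Only $d_a$ of the $S_i$ are nonzero.

Wipf et al. (2010) proposed the empirical Bayesian algorithm Champagne for this problem. Their Theorem 1 states that, in the noiseless limit and under a spark condition, its global minimum gives the true sources whatever their correlations. This permits $d_a$ proportional to $d_b$. Local minima are excluded only when distinct dipoles are uncorrelated. The theorem therefore leaves open whether any tractable method approaches this capacity for correlated sources. The hardest case is perfect correlation, where the noiseless recording has rank one and is equivalent to a single time sample.

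Existing guarantees fall into three groups.

- **Methods that use temporal diversity.** MUSIC (Mosher et al., 1992) and the multiple-sample theory of sparse Bayesian learning (Wipf and Rao, 2007; Khanna and Murthy, 2017) rely on linearly independent, orthogonal or statistically independent time courses.
- **Algebraic methods.** El Badia and Ha-Duong (2000) and Nara et al. (2007) need only one sample, but use multipoles of degree proportional to $d_a$. Resolving all degrees up to $n$ takes order $n^2$ sensors, which corresponds to $d_a$ of order $\sqrt{d_b}$.
- **Convex methods.** For relatives of minimum current estimation (MCE; Uutela et al., 1999), guarantees cover spikes on a sphere of known radius (Bendory et al., 2015) or impose conditions on the forward operator (Bernstein et al., 2020; Elvetun et al., 2025). The obstacle in a volume is that lead-fields at a fixed depth remain highly coherent however many sensors are added.

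We know of no earlier guarantee for a tractable method that goes beyond order $\sqrt{d_b}$ perfectly correlated dipoles spread through a volume. Here we reach order $d_b/\log d_b$ for separated, randomly placed dipoles with random polarities, using the physical lead-field of a spherical head.

Several ingredients are borrowed. Dual certificates built by kernel interpolation come from Candès and Fernandez-Granda (2014), and separation in a kernel-adapted metric from Poon et al. (2023). The treatment of random supports and signs follows Tropp (2008) and Candès and Plan (2009). Convex exponential weights are familiar from Carleman estimates. The new step is to use such a weight to assign each depth its own band of spherical harmonics, so that the MEG lead-field behaves like an incoherent dictionary of effective dimension comparable to $d_b$.

The Modeling assumptions section fixes the geometry, and the Algorithm derivation section obtains the convex program. The Conditions for perfect reconstruction section states the recovery theorem and its converse. Proofs are in the appendices.

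## Modeling assumptions

Fix $0<r_0<R<1$. Sources lie in the shell $\Omega=\{x\in\mathbb R^3:r_0\le |x|\le R\}$, inside a spherically symmetric conductor contained in the unit ball. Write $\hat x=x/|x|$.

Radial currents are silent, so a dipole at $x_j$ is a nonzero matrix $S_j\in\mathbb R^{3\times d_t}$ with $x_j^TS_j=0$. More generally, a source distribution is a finite $\mathbb R^{3\times d_t}$-valued measure $\nu$ on $\Omega$ with $x^Td\nu=0$. The true distribution is $\mu=\sum_{j=1}^{d_a}S_j\delta_{x_j}$.

For a smooth scalar function $f$, and a point $\xi$ of the unit sphere, define

$$\nu[f]=\int (x\times\nabla f)^T\,d\nu,\qquad V_\nu(\xi)=\nu\big[\,|\xi-\cdot|^{-1}\big]. \tag{2}$$

Up to a physical constant, $V_\nu(\xi)$ is the radial magnetic field at $\xi$ (Sarvas, 1987).

The sensors are points $\xi_1,\dots,\xi_{d_b}$ of the unit sphere. We assume that every point of some fixed spherical cap lies within $a/\sqrt{d_b}$ of a sensor, for a fixed $a$. The $i$-th row of the data satisfies $|B_i-V_\mu(\xi_i)|\le\delta$. The noise is otherwise arbitrary.

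## Algorithm derivation

On a voxel grid, Champagne bounds the log-determinant in its cost by a hyperplane with slopes $Z_i$. Up to a term depending only on $Z$, the resulting bound (Wipf et al., 2010, Eq. (9)) is

$$\Big\|B-\sum_iL_iX_i\Big\|^2_{\Sigma_\varepsilon^{-1}}+\sum_i\Big[\operatorname{tr}\big(X_i^T\Gamma_i^{-1}X_i\big)+\operatorname{tr}(Z_i\Gamma_i)\Big], \tag{3}$$

where $\Gamma_i$ is the $2\times2$ source covariance at voxel $x_i$. We omit their normalization of $B$. We choose

$$Z_i=w(x_i)^2I,\qquad w(x)=e^{\lambda|x|^2/2}, \tag{4}$$

and minimize jointly over $X$ and $\Gamma$ before updating $Z$, as in the reweighted scheme of Wipf and Nagarajan (2008).

The optimal covariance is $\Gamma_i=(X_iX_i^T)^{1/2}/w(x_i)$. The bracket in (3) then equals $2w(x_i)$ times the nuclear norm of $X_i$. Restricting $\Gamma_i$ to multiples of the identity gives a multiple of the Frobenius norm instead.

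From now on $\|S\|$ denotes either of these two norms of a source matrix, and $|\nu|$ is the corresponding variation measure. Writing the data term as a constraint and allowing all locations in $\Omega$ gives

$$\min_{\hat\mu}\ \|\hat\mu\|_w:=\int w\,d|\hat\mu|\quad\text{subject to}\quad |V_{\hat\mu}(\xi_i)-B_i|\le\delta\ \text{ for all } i. \tag{5}$$

On a finite grid, this is a semidefinite or second-order cone program of polynomial size.

The intuition for (4) is as follows. A solid harmonic of degree $\ell$, divided by $w$, is concentrated within about $\lambda^{-1/2}$ of the radius $\sqrt{\ell/\lambda}$. The shell thus splits into about $\lambda^{1/2}$ layers. Each layer is represented by its own band of about $\lambda^{3/2}$ spherical harmonics, giving about $\lambda^2$ usable coefficients in all.

## Conditions for perfect reconstruction

Define the metric

$$\rho(x,z)=\lambda|\hat x-\hat z|+\sqrt\lambda\,\big||x|-|z|\big|.$$

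Locations are *$\Delta$-separated* if $\rho(x_i,x_j)\ge\Delta$ for $i\ne j$. Random locations are *$D$-diffuse* if each $x_j$, given $x_1,\dots,x_{j-1}$, has density at most $D$ with respect to the uniform distribution $P$ on $\Omega$.

A $\rho$-ball of radius $s$ has $P$-measure $O(s^3\lambda^{-5/2})$. For $d_a\le\lambda^2$, separation therefore excludes only a fraction $O(\lambda^{-1/2})$ of the volume. In particular, placing each dipole uniformly among the positions still allowed is $2$-diffuse for large $\lambda$.

Let $\tau(x)=\min_j|x-x_j|$, and let $\Omega_j$ be the Euclidean Voronoi cell of $x_j$ in $\Omega$. We say that $\mu$ is *recovered* if, for all $\delta\ge0$ and all admissible noise, every feasible $\hat\mu$ with $\|\hat\mu\|_w\le\|\mu\|_w$ satisfies

$$\int\tau^2\,d|\hat\mu|\le e^{C\lambda}\delta,\qquad \max_j\|\hat\mu(\Omega_j)-S_j\|_F\le e^{C\lambda}\Big(\delta+\sqrt{\delta\|\mu\|_w}\Big). \tag{6}$$

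For $\delta=0$, this makes $\mu$ the unique solution of (5), both in the continuum and on any grid containing the true locations.

**Theorem 1.** *There are positive constants $c,C,\Delta,\lambda_0$, depending only on $r_0,R,a,D$ and the cap, such that the following hold for $\lambda_0\le\lambda\le c\sqrt{d_b}$ and every $d_t\ge1$.*

1. *If $|x_i-x_j|\ge\Delta\lambda^{-1/2}$ for all $i\ne j$, then $\mu$ is recovered for all choices of the $S_j$.*
2. *Let the locations be $D$-diffuse, with $d_a\le c\lambda^{7/4}$. Outside an event of probability at most $\lambda^{-5}$, if they are $\Delta$-separated then $\mu$ is recovered for all choices of the $S_j$.*
3. *Let the locations be $D$-diffuse, with $d_a\le c\lambda^2/\log\lambda$. Let $S_j=\epsilon_jA_j$, where the $A_j$ are arbitrary and may depend on the locations, and the $\epsilon_j$ are fair signs independent of each other and of everything else. Outside an event of probability at most $\lambda^{-5}$, if the locations are $\Delta$-separated then $\mu$ is recovered.*

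The proof is in Appendix B. With $\lambda=c\sqrt{d_b}$, the three parts allow order $d_b^{3/4}$, $d_b^{7/8}$ and $d_b/\log d_b$ dipoles. None restricts the strength of the correlations or the range of amplitudes. For independent uniform locations with $d_a=o(d_b^{5/8})$, separation holds automatically with probability tending to one.

Part 3 is within a logarithm of the limit for any method. If $d_a>d_b$, the amplitudes can be perturbed without changing a single-sample measurement.

The weight (4) is far steeper than customary depth weights (Uutela et al., 1999; Lin et al., 2006), and (6) amplifies noise exponentially. Both features are unavoidable.

**Theorem 2.** *Fix $R'\in(r_0,R)$ and let $d_t=1$. There is $c'>0$ such that the following hold for all sufficiently large $d_a$, any distinct $x_j\in\Omega$ with $|x_j|\le R'$, and any unit tangential orientations $q_j$.*

1. *Replace $w$ by any positive continuous weight with $\max w/\min w\le e^{c'\sqrt{d_a}}$. For any finite sensor array and any amplitudes $b_j>0$, the source $\sum_j\epsilon_jb_jq_j\delta_{x_j}$ solves the noiseless continuum problem (5) for at most a fraction $2^{-d_a/2}$ of the sign patterns.*
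2. *There are $b,b'\in[1,2]^{d_a}$ with $\max_j|b_j-b_j'|=1$ such that the fields of $\sum_jb_jq_j\delta_{x_j}$ and $\sum_jb'_jq_j\delta_{x_j}$ differ by at most $e^{-c'\sqrt{d_a}}$ on the whole unit sphere.*

The proof is in Appendix C. Weights with bounded ratio, including normalization by lead-field norms, can thus recover only a bounded number of such dipoles with random polarities, however many sensors are used. Weights with ratio polynomial in $d_b$ can recover only $O(\log^2 d_b)$.

Part 3 of Theorem 1 allows $\lambda$ of order $\sqrt{d_a\log d_a}$. For this choice, the exponents in (4) and (6) match Theorem 2 up to a factor of order $\sqrt{\log d_a}$.

## Conclusion

For separated random sources in a spherical head, perfect correlation and unknown orientation cost at most a logarithmic factor in the number of sensors, even for a convex method. With noiseless data, minimizing one Champagne bound already gives covariances with the true support and orientations.

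The theorem concerns the hyperplane (4) and exact minimization of that bound. It does not analyze Champagne's default initialization or update schedule. The constants have not been optimized and give no numerical guarantee for present arrays, and we report no experiments. Removing the logarithm or the separation condition remains open, as does the extension to EEG and non-spherical heads.

## Appendix A. A harmonic kernel and three standard tools

Constants $c,C$ may change from line to line, and $\lambda$ is large. They never depend on $d_t$. Let $\sigma$ be normalized surface measure on the unit sphere. All $C^3$ norms are taken on the ball $|x|\le R$.

### The kernel

Put $a_\ell(r)=\big(e^{-\lambda r^2}(\lambda r^2)^\ell/\ell!\big)^{1/2}$. Let $\mathcal H$ be the Hilbert space of functions

$$\phi(x)=\sum_\ell a_\ell(|x|)Y_\ell(\hat x),\qquad \|\phi\|_{\mathcal H}^2=\sum_\ell(2\ell+1)\|Y_\ell\|^2_{L^2(\sigma)},$$

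where $Y_\ell$ is a real spherical harmonic of degree $\ell$. The classical Legendre identity $\sum_\ell t^\ell P_\ell(\cos\theta)/\ell!=e^{t\cos\theta}J_0(t\sin\theta)$ shows that its reproducing kernel is

$$\kappa(x,z)=e^{-\lambda|x-z|^2/2}J_0(\lambda|x\times z|).$$

The Legendre expansion of $|\xi-x|^{-1}$ gives $w\phi(x)=\int g(\xi)|\xi-x|^{-1}d\sigma(\xi)$ for $|x|<1$, where $g=\sum_\ell(2\ell+1)(\lambda^\ell/\ell!)^{1/2}Y_\ell$. Since $\|g\|_{L^2}^2\le(2\lambda+1)e^\lambda\|\phi\|_{\mathcal H}^2$, we obtain

$$|\nu[w\phi]|\le e^\lambda\|\phi\|_{\mathcal H}\sup|V_\nu|,\qquad \|w\phi\|_{C^3}\le Ce^\lambda\|\phi\|_{\mathcal H}. \tag{7}$$

For row-vector-valued $\phi\in\mathcal H^{d_t}$, the first bound holds for $\int\langle x\times\nabla(w\phi),d\nu\rangle$ by the same argument.

For each $z\in\Omega$, choose measurably a right-handed orthonormal frame $e_1,e_2,e_3=\hat z$. Write $y_\perp=(y_1,y_2)$ and define the chart

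$$\psi_z(y)=\Big(|z|+\frac{y_3}{\sqrt\lambda}\Big)\Big(\frac{y_1e_1+y_2e_2}{\lambda}+\sqrt{1-\frac{|y_\perp|^2}{\lambda^2}}\;e_3\Big).$$

On bounded sets, $|y|\le\rho(\psi_z(y),z)\le2|y|$. Changes of chart between points at bounded $\rho$-distance have uniformly bounded derivatives. Indeed, they translate $y_3$ and act on $y_\perp$ as $\lambda h(y_\perp/\lambda)$, with $h$ uniformly smooth.

Set $D_z^\alpha\phi=\partial^\alpha(\phi\circ\psi_z)(0)$, and define $\mathcal J_z:\mathcal H\to\mathbb R^7$ by

$$\mathcal J_z\phi=(\partial_1,\partial_2,\partial_{11},\partial_{12},\partial_{22},\partial_{13},\partial_{23})(\phi\circ\psi_z)(0).$$

Finally, put

$$G(x,z)=\mathcal J_x\mathcal J_z^*,\qquad \omega(x,z)=e^{-\lambda|x-z|^2/4}(1+\lambda|x\times z|)^{-1/2}.$$

**Lemma 1.** *Uniformly for $x,z\in\Omega$:*

(a) *$|D_x^\alpha D_z^\gamma\kappa|\le C\omega(x,z)$ for $|\alpha|,|\gamma|\le4$.*

(b) *$\omega\le C(1+\rho)^{-1/2}$, $\ \int\omega(x,\cdot)\,dP\le C\lambda^{-7/4}$, and $\int\omega(x,\cdot)^2dP\le C\lambda^{-2}$.*

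(c) *Let $s=|z|^2$ and $\kappa_s(y)=e^{-y_3^2/2}J_0(s|y_\perp|)$. As $\lambda\to\infty$, the difference $\kappa(\psi_z(y),\psi_z(y'))-\kappa_s(y-y')$ tends to zero with all derivatives on bounded sets. Moreover $G(z,z)\succeq cI$. Its limit is block diagonal with respect to derivative order, with first-order block $(s^2/2)I_2$.*

(d) *$\int|\mathcal J_x\phi|^2dP(x)\le C\lambda^{-2}\|\phi\|_{\mathcal H}^2$ for all $\phi\in\mathcal H$.*

*Proof.* (a) Write $\kappa=e^{-|p|^2/2}J_0(|v|)$, where $p=\sqrt\lambda(x-z)$ and $v=\lambda\,x\times z$. Each derivative of $v\mapsto J_0(|v|)$ is $O((1+|v|)^{-1/2})$.

All chart derivatives of $p$ are $O(1)$, as are those of $v$ that involve an angular variable. Purely radial derivatives of $v$ are $O(|v|/\sqrt\lambda)=O(|p|)$. The chain rule therefore introduces only a polynomial in $|p|$, which half of the Gaussian absorbs.

(b) If the angle between $x$ and $z$ is at most $\pi/2$, then $|x\times z|\ge c|\hat x-\hat z|$, and the Gaussian controls the radial part of $\rho$. For larger angles, $\omega\le e^{-c\lambda}$. This gives the first bound.

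Cylindrical coordinates $(h,u)$ about the line through $0$ and $x$ give, for $k=1,2$,

$$\int\omega^k dP\le C\iint e^{-\lambda(h^2+u^2)/4}(\lambda u)^{-k/2}\,u\,du\,dh\le C\lambda^{-3/2-k/4}.$$

(c) In the chart at $z$, the vectors $p$ and $v$ converge with all derivatives to $(y_3-y_3')e_3$ and $s(y_\perp-y_\perp')\times e_3$. This proves the convergence.

The function $\kappa_s$ is the characteristic function of $\zeta=(s\theta,\zeta_3)$, where $\theta$ is uniform on the unit circle and $\zeta_3$ is an independent standard normal. Hence the limit of $G(z,z)$ is the Gram matrix of the seven monomials $(i\zeta)^\alpha$. These are linearly independent on the cylinder $|\zeta_\perp|=s$. Monomials of orders one and two are orthogonal by symmetry, and $\mathbb E\,\theta\theta^T=I_2/2$. Uniformity follows because $s\in[r_0^2,R^2]$.

(d) Let $\nabla_S$ be the covariant derivative in $\hat x$. The Christoffel symbols of the angular chart vanish at its origin, so

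$$|\mathcal J_x\phi|^2\le\lambda^{-2}|\nabla_S\phi|^2+\lambda^{-4}|\nabla_S^2\phi|^2+\lambda^{-3}|\partial_r\nabla_S\phi|^2.$$

Put $n_\ell=\ell(\ell+1)$ and $t=\lambda r^2$, so that $a_\ell'=(\ell-t)a_\ell/r$. Bochner's identity gives $\int|\nabla_S^2\phi|^2d\sigma\le\int|\Delta_S\phi|^2d\sigma$. Thus the integral in (d) is at most

$$\frac C\lambda\sum_\ell\|Y_\ell\|^2\,\frac{n_\ell}{\lambda^2}\int_0^{\lambda}\Big(1+\frac{n_\ell}{\lambda^2}+\frac{(\ell-t)^2}{\lambda}\Big)\frac{e^{-t}t^\ell}{\ell!}\,dt.$$

For $\ell\le10\lambda$ the inner integral is bounded, because $\int_0^\infty(\ell-t)^2e^{-t}t^\ell\,dt/\ell!=\ell+2$. For $\ell>10\lambda$, use $t^\ell/\ell!\le3^{-\ell}$. In both cases the coefficient of $\|Y_\ell\|^2$ is at most $C(2\ell+1)\lambda^{-2}$. ∎

### Standard tools

**(T1)** Let $X_1,\dots,X_N$ be independent positive semidefinite operators on a separable Hilbert space, with $\operatorname{tr}X_i\le b$. For $u\ge1$,

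$$\Pr\Big(\Big\|\sum X_i\Big\|>2\Big\|\sum\mathbb EX_i\Big\|+bu\Big)\le3Ne^{-u}.$$

To see this in finite dimensions, put $A=(e-1)\sum\mathbb EX_i/b$. The matrix Chernoff estimate (Tropp, 2015, Chapters 3 and 5) is $\mathbb E\operatorname{tr}\exp(\sum X_i/b)\le\operatorname{tr}e^A$. Subtract $\operatorname{tr}I$, use $\operatorname{tr}(e^A-I)\le(e-1)Ne^{\|A\|}$, and apply Markov's inequality. Increasing finite-dimensional compressions give the general case.

**(T2)** For fixed Hilbert space vectors $u_j$ and independent fair signs, $\Pr(|\sum\epsilon_ju_j|>t)\le2\exp(-t^2/(2\sum|u_j|^2))$ (Pinelis, 1994).

**(T3)** There is an absolute constant $A_0$ with the following property (Madych and Nelson, 1992). Divide a square into $q^2$ equal squares, where $q\ge A_0(n+1)$, and choose a point in each. The supremum on the square of a polynomial of degree at most $n$ is at most $e^{A_0(n+1)}$ times its maximum modulus at those points.

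## Appendix B. Proof of Theorem 1

We first construct a dual certificate in $\mathcal H^{d_t}$, and then pass to the finite sensor array.

Let $\|\cdot\|_\circ$ be the norm dual to $\|\cdot\|$. It is at most the Frobenius norm. Let $N_j$ be the polar factor of $S_j$ in the nuclear case, and $S_j/\|S_j\|_F$ otherwise. Then $N_j$ is tangential and changes sign with $S_j$, and

$$\|N_j\|_\circ=1,\qquad \|N_j\|_F\le\sqrt2,\qquad\langle N_j,S_j\rangle=\|S_j\|.$$

In the frame at $x_j$, let $U_j$ have rows $e_2^TN_j$ and $-e_1^TN_j$. Let $v_j\in\mathbb R^{7\times d_t}$ be $U_j$ followed by five zero rows. Write $\mathbf G=(G(x_i,x_j))_{i,j}$. When $\mathbf G$ is invertible, define

$$(u_j)_j=\mathbf G^{-1}(v_j)_j,\qquad \phi=\sum_j\mathcal J_{x_j}^*u_j,$$

so that $\mathcal J_{x_j}\phi=v_j$. The corresponding quantities for an isolated dipole are

$$u_j^0=G(x_j,x_j)^{-1}v_j,\qquad\phi_j=\mathcal J_{x_j}^*u_j^0.$$

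By Lemma 1(c), $\|u_j^0\|_F\le C$.

Let $j(x)$ index a source nearest to $x$ in the metric $\rho$. The sources are $\Delta$-separated in all three parts, since $\rho(x,z)\ge\sqrt\lambda|x-z|$. Every other source therefore has $\rho$-distance at least $\Delta/2$ from $x$. Also $d_a\le C\lambda^2$ in all three parts.

**Lemma 2.** *Given $\eta>0$, the constants of Theorem 1 can be chosen so that, in each part and outside its exceptional event, $\|\mathbf G^{-1}\|\le C$ and*

$$|D_x^\alpha(\phi-\phi_{j(x)})|\le\eta\qquad(x\in\Omega,\ |\alpha|\le3). \tag{8}$$

*Proof.* We will take $\Delta$ large and a parameter $\beta$ small, and then take $\lambda_0$ large. The constants $C$ in this proof do not depend on $\Delta$ or $\beta$.

*Step 1: a deterministic criterion.* Suppose that

$$\sigma_0=\sup_x\sum_{i\ne j(x)}\omega(x,x_i)$$

is small. By Lemma 1(a) and (c), the symmetric matrix $\mathbf G$ has diagonal blocks at least $cI$ and off-diagonal block row sums at most $C\sigma_0$. Hence $\|\mathbf G^{-1}\|\le C$ and $\max_j\|u_j-u_j^0\|_F\le C\sigma_0$. Lemma 1(a) then bounds the left side of (8) by $C\sigma_0$.

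In Part 1, at most one source lies at Euclidean distance less than $\Delta/(2\sqrt\lambda)$ from $x$. If it is not $x_{j(x)}$, it contributes at most $C\Delta^{-1/2}$ to the sum. By packing, the remaining sources contribute at most $C\sum_{n\ge1}n^3e^{-n^2\Delta^2/16}$. Thus $\sigma_0$ is small for large $\Delta$, which settles Part 1.

*Step 2: reduction to independent points.* Write $\Lambda=\log\lambda$. Put $N=\lfloor\beta\lambda^{7/4}\rfloor$ in Part 2 and $N=\lfloor\beta\lambda^2/\Lambda\rfloor$ in Part 3. Choose $c$ so that $d_a\le N/(2D)$.

Generate the locations by rejection sampling from independent uniform proposals $z_1,z_2,\dots$. Each proposal is accepted with probability equal to the current conditional density at that point divided by $D$. Given the past, acceptance has probability $1/D$. Except with probability $e^{-N/(8D)}$, all sources are therefore among $z_1,\dots,z_N$.

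Call two points *near* if $\rho\le\Lambda^3$, and *far* otherwise. If some $x$ is near 31 proposals, then one proposal has 30 others within distance $2\Lambda^3$. This has probability at most

$$N(CN\Lambda^9\lambda^{-5/2})^{30}\le\lambda^{-10}.$$

We may thus assume that every $x$ has at most 30 near sources.

Fix a $\lambda^{-5}$-net of $(\Omega,\rho)$ with at most $C\lambda^{18}$ points. Far pairs satisfy $\omega\le C\Lambda^{-3/2}$. Apply the scalar case of (T1) with $u=30\Lambda$, using Lemma 1(b) for the means. Except with probability $C\lambda^{-10}$, at every net point and every proposal $x$,

$$\sum_{z_i\text{ far from }x}\omega(x,z_i)\le C\beta\quad\text{(Part 2)},\qquad \sum_{z_i\text{ far from }x}\omega(x,z_i)^2\le\frac{C\beta}\Lambda\quad\text{(Part 3)}. \tag{9}$$

When $x$ is a proposal, we condition on it first.

Moving $x$ to a nearest net point changes $\omega(x,z)$ by a bounded factor, because $\log\omega$ is $C\lambda$-Lipschitz. In Part 2 we obtain $\sigma_0\le C(\Delta^{-1/2}+\beta)$, and Step 1 applies. The remaining steps treat Part 3.

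*Step 3: invertibility.* Let $H(x,z)$ equal $G(x,z)$ for far pairs and zero for near pairs. Let $T$ be its integral operator on $L^2(P;\mathbb R^7)$.

By Lemma 1(d), the operator with kernel $G$ has norm at most $C\lambda^{-2}$. By Schur's test, its near part has norm at most $C\Lambda^9\lambda^{-5/2}$. Hence $\|T\|\le C\lambda^{-2}$.

Put $M=(H(z_i,z_j))_{i,j\le N}$. For $I\subset\{1,\dots,N\}$, let $M_I$ retain only the blocks with $i\in I$ and $j\notin I$. The diagonal blocks of $M$ vanish, so $M$ is four times the average of $M_I$ over all $I$.

Fix $I$. View $H(\cdot,z_j)$ as a map $\mathbb R^7\to L^2(P;\mathbb R^7)$, and put $X_j=H(\cdot,z_j)H(\cdot,z_j)^*$. Then $\operatorname{tr}X_j\le C\lambda^{-2}$ and $\mathbb EX_j=TT^*$. By (T1), except with probability $3N\lambda^{-30}$,

$$\Big\|\sum_{j\notin I}X_j\Big\|\le C(N\lambda^{-4}+\Lambda\lambda^{-2})\le C\Lambda\lambda^{-2}.$$

Condition on such values of $z_j$, $j\notin I$. The block rows $W_i=(H(z_i,z_j))_{j\notin I}$, for $i\in I$, are independent, and

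$$\|\mathbb EW_i^TW_i\|=\Big\|\sum_{j\notin I}X_j\Big\|.$$

Apply (T1) to $W_i^TW_i\,\mathbf 1\{\|W_i\|_F^2\le C\beta/\Lambda\}$. Except with probability $3N\lambda^{-30}$, their sum has norm at most $CN\Lambda\lambda^{-2}+C\beta\le C\beta$. The scalar estimate used for (9) shows that all these indicators equal one, except with unconditional probability $3N^2\lambda^{-30}$. Therefore

$$\Pr(\|M_I\|>C_0\sqrt\beta)\le C\lambda^{-26}$$

for a constant $C_0$.

Always $\|M_I\|\le CN$. Averaging over $I$ gives $\mathbb E(\|M\|-4C_0\sqrt\beta)_+\le C\lambda^{-24}$. By Markov's inequality, $\|M\|\le5C_0\sqrt\beta$ except with probability $\lambda^{-20}$.

The far part of $\mathbf G$ is a principal submatrix of $M$. Its near off-diagonal part has at most 30 blocks per row, each of norm at most $C\Delta^{-1/2}$. Its diagonal blocks are at least $cI$. Thus $\|\mathbf G^{-1}\|\le C$ for small $\beta$ and large $\Delta$.

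*Step 4: cancellation among far sources.* Condition on the locations and the $A_j$. Let $x$ be a net point or a source, and let $|\alpha|\le3$. Let $g$ be the row vector whose $i$-th block is $D_x^\alpha\mathcal J_{x_i}^*$ if $x_i$ is far from $x$, and zero otherwise.

By (9), $|g\mathbf G^{-1}|^2\le C\beta/\Lambda$. Each $v_j$ is $\epsilon_j$ times a fixed matrix of operator norm at most one. Hence (T2) and a union bound give, except with probability $\lambda^{-10}$,

$$\Big|\sum_{x_i\text{ far from }x}D_x^\alpha\mathcal J_{x_i}^*u_i\Big|=|g\mathbf G^{-1}v|\le C\sqrt\beta \tag{10}$$

for all these $x$ and $\alpha$.

The $j$-th block row of $\mathbf Gu=v$ now yields

$$\|u_j-u_j^0\|_F\le C\Delta^{-1/2}\max_i\|u_i\|_F+C\sqrt\beta.$$

Taking the maximum over $j$ and absorbing terms gives $\max_j\|u_j-u_j^0\|_F\le C(\Delta^{-1/2}+\sqrt\beta)$.

Now take any $x\in\Omega$. Put $j=j(x)$ and let $\tilde x$ be a nearest net point. In $D^\alpha_{\tilde x}(\phi-\phi_j)$, the far sources contribute at most $C\sqrt\beta$ by (10). Near sources other than $x_j$ contribute at most $C\Delta^{-1/2}$. What remains is at most $C\|u_j-u_j^0\|_F$ if $x_j$ is near $\tilde x$, and at most $C\Lambda^{-3/2}$ if it is far.

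Finally, $\|\phi\|_{\mathcal H}^2=\operatorname{tr}(v^T\mathbf G^{-1}v)\le C\lambda^2$. By Lemma 1(a), all chart derivatives of $\phi-\phi_j$ up to order four are at most $C\lambda$. Moving from $\tilde x$ to $x$ and changing charts bounds the left side of (8) by

$$C(\sqrt\beta+\Delta^{-1/2}+\Lambda^{-3/2}+\lambda^{-4}).$$

This is at most $\eta$ for suitable constants. The exceptional probabilities sum to less than $\lambda^{-5}$. ∎

**Lemma 3.** *If (8) holds with $\eta$ sufficiently small, and $\Delta$ and $\lambda$ are sufficiently large, then $Q(x)=\lambda^{-1}x\times\nabla\phi(x)$ satisfies*

$$Q(x_j)=N_j,\qquad \|Q(x)\|_\circ\le1-c\,\tau(x)^2\quad(x\in\Omega). \tag{11}$$

*Proof.* In the frame at $x$,

$$Q(x)=(e_2\partial_1-e_1\partial_2)(\phi\circ\psi_x)(0).$$

This gives $Q(x_j)=N_j$. By Lemma 1 and (8), we can fix $Y$ such that $\|Q(x)\|_F\le1/2$ whenever $\rho(x,x_{j(x)})\ge Y$ and $\eta\le1/8$. Since $\tau\le2$, (11) holds at these points.

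It remains to consider $x=\psi_{x_j}(y)\in\Omega$ with $|y|\le Y$. Take $\Delta>4Y$, so that $j(x)=j$ throughout this region. Let $K(y)$ be the $2\times d_t$ matrix $\nabla_{y_\perp}(\phi\circ\psi_{x_j})(y)$. The map $\hat x\mapsto y_\perp/\lambda$ is an orthogonal projection. Hence $Q(x)$ is obtained from $K(y)$ by left multiplication with a contraction, and $\|Q(x)\|_\circ\le\|K(y)\|_\circ$.

Put $s=|x_j|^2$. By Lemma 1(c), the analogue of $K$ for $\phi_j$ differs by $o(1)$ in $C^2$ from $\Pi(y)U_j$, where

$$\Pi(y)=e^{-y_3^2/2}\,\mathbb E\big[2\theta\theta^T\cos(s\,\theta\cdot y_\perp)\big].$$

For a unit vector $e$, the function $2(\theta\cdot e)^2$ is a probability density on the circle. Under it, $\theta\cdot y_\perp$ has second moment at least $|y_\perp|^2/4$, and has no atoms if $y_\perp\ne0$. The symmetric matrix $\Pi(y)$ therefore has norm below one for $y\ne0$, with a quadratic deficit near zero. By compactness,

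$$\|\Pi(y)\|_{\rm op}\le1-c_Y|y|^2\qquad(|y|\le Y).$$

The difference $E(y)=K(y)-\Pi(y)U_j$ vanishes at zero together with its first derivatives, because $\mathcal J_{x_j}\phi=v_j$ and $\Pi$ is even. By (8), its second derivatives have Frobenius norm at most $C_Y\eta+o(1)$. The segment from $0$ to $y$ maps into $\Omega$, so Taylor's theorem gives $\|E(y)\|_F\le c_Y|y|^2/2$ for small $\eta$ and large $\lambda$.

Thus $\|Q(x)\|_\circ\le1-c_Y|y|^2/2$. Since $\tau(x)\le2|y|$, this proves (11). ∎

**Completion of the proof.** Fix $\eta$ as in Lemma 3 and apply Lemma 2. Let $\hat\mu$ be feasible with $\|\hat\mu\|_w\le\|\mu\|_w$. Put

$$\nu=\hat\mu-\mu,\qquad V_*=\sup_{|\xi|=1}|V_\nu(\xi)|,\qquad \mathcal I=\int\tau^2d|\hat\mu|,\qquad \|\nu\|_\flat=\sup_{\|f\|_{C^3}\le1}|\nu[f]|.$$

*Control by the field on the whole sphere.* By (11) and $w\ge1$,

$$\int\langle wQ,d\hat\mu\rangle\le\|\hat\mu\|_w-c\,\mathcal I,\qquad\int\langle wQ,d\mu\rangle=\|\mu\|_w.$$

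Since $w$ is radial, $wQ=\lambda^{-1}x\times\nabla(w\phi)$. Subtracting, and using (7) with $\|\phi\|_{\mathcal H}\le C\lambda$, gives

$$\mathcal I\le e^{C\lambda}V_*. \tag{12}$$

Let $\|f\|_{C^3}\le1$. Since $\|\mathbf G^{-1}\|\le C$, there is $\chi\in\mathcal H$ with $\|\chi\|_{\mathcal H}\le\lambda^C$ and $\mathcal J_{x_j}\chi=\mathcal J_{x_j}(f/w)$ for every $j$. The field $x\times\nabla(f-w\chi)$ then vanishes at each $x_j$ together with its first derivatives. By (7) and Taylor's theorem, it is bounded by $e^{C\lambda}\tau^2$.

Writing $\nu[f]=\nu[w\chi]+\hat\mu[f-w\chi]$, and using (7) and (12), we obtain

$$\|\nu\|_\flat\le e^{C\lambda}V_*. \tag{13}$$

*Control by the sensors.* For $|x|\le R$, the function $(1-2\xi\cdot x+|x|^2)^{-1/2}$ is holomorphic in $\xi$ on a fixed complex neighborhood of the unit sphere, with bounded $x$-derivatives up to order three. Hence $V_\nu$ extends to that neighborhood and is bounded there by $C\|\nu\|_\flat$. The scalar estimates below are applied to its inner products with real unit vectors.

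Use orthogonal projection as coordinates near the center of the sensor cap. Choose a fixed coordinate square $\mathcal Q$ about that center, inside the cap. By Cauchy's estimates, $\mathcal Q$ can be taken so small that the degree-$n$ Taylor polynomial of $V_\nu$ has error at most $Ce^{-(A_0+1)n}\|\nu\|_\flat$ on it, for every $n$.

If $n\le c\sqrt{d_b}$, every subsquare required by (T3) contains a sensor. At the sensors, $|V_\nu|\le2\delta$. Therefore

$$\sup_{\mathcal Q}|V_\nu|\le Ce^{-n}\|\nu\|_\flat+Ce^{A_0n}\delta. \tag{14}$$

Along each great circle through the center of $\mathcal Q$, the field is holomorphic in a fixed strip around the real angular axis. That circle meets $\mathcal Q$ in an arc of length bounded below. The two-constants theorem gives a fixed $\vartheta\in(0,1)$ with

$$V_*\le\big(C\|\nu\|_\flat\big)^{1-\vartheta}\Big(\sup_{\mathcal Q}|V_\nu|\Big)^\vartheta.$$

Together with (13), this gives $\|\nu\|_\flat\le e^{C_1\lambda}\sup_{\mathcal Q}|V_\nu|$ for a constant $C_1$.

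Take $n=\lceil(C_1+1)\lambda\rceil$ in (14). This is permitted if the constant in $\lambda\le c\sqrt{d_b}$ is small enough. The term containing $\|\nu\|_\flat$ can be absorbed, leaving

$$\|\nu\|_\flat\le e^{C\lambda}\delta.$$

Since $V_*\le C\|\nu\|_\flat$, (12) proves the first inequality in (6).

*The dipole moments.* The sources are at Euclidean distance at least $c/\lambda$ from one another. Fix $j$ and a unit vector $e\perp x_j$. Multiply the linear function $(e\times x_j)\cdot x/|x_j|^2$ by a cutoff at scale $c/\lambda$ around $x_j$. The resulting $f$ has $\|f\|_{C^3}\le C\lambda^3$. The field $x\times\nabla f$ equals $e$ at $x_j$, vanishes on $\Omega\setminus\Omega_j$, and is $C\lambda^2$-Lipschitz. Hence

$$|e^T(\hat\mu(\Omega_j)-S_j)|\le C\lambda^3\|\nu\|_\flat+C\lambda^2\int\tau\,d|\hat\mu|.$$

The component along $\hat x_j$ is at most $C\int\tau\,d|\hat\mu|$, because $\hat\mu$ is tangential. By Cauchy–Schwarz, $\int\tau\,d|\hat\mu|\le(\mathcal I\|\mu\|_w)^{1/2}$. This proves the second inequality in (6). ∎

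## Appendix C. Proof of Theorem 2

Let $n=\lfloor\sqrt{d_a/10}\rfloor-1$. The harmonic polynomials of degree at most $n$ form a space of dimension $(n+1)^2\le d_a/10$.

*Part 1.* Normalize $\min w=1$ and put $W=\max w$. Suppose the source with signs $\epsilon_j$ solves (5). Apply the Hahn–Banach theorem to the quotient norm induced by $\|\cdot\|_w$ on the attainable sensor data. This gives a linear combination $F$ of the functions $|\xi_i-x|^{-1}$ such that

$$|x\times\nabla F|\le w\ \text{ on }\Omega,\qquad \epsilon_jq_j\cdot(x_j\times\nabla F(x_j))=w(x_j)\ge1.$$

The components of $x\times\nabla F$ are harmonic in the unit ball and bounded by $W$ on $|x|=R$. Its homogeneous part of degree $\ell$ is $x\times\nabla F_\ell$, where $F_\ell$ is the corresponding part of $F$. That part is bounded by $(2\ell+1)W(|x|/R)^\ell$.

Truncating $F$ at degree $n$ therefore changes each displayed value by at most

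$$W\sum_{\ell>n}(2\ell+1)(R'/R)^\ell.$$

This is less than one if $c'$ is small and $d_a$ is large. So the sign pattern is realized by $d_a$ fixed linear functionals on a space of dimension at most $d_a/10$. The standard count of cells in a hyperplane arrangement bounds the number of such patterns by

$$\sum_{i\le d_a/10}\binom{d_a}{i}\le(10e)^{d_a/10}\le2^{d_a/2}.$$

*Part 2.* By counting dimensions, there is $h\in\mathbb R^{d_a}$ with $\max_j|h_j|=1$ such that $\nu=\sum_jh_jq_j\delta_{x_j}$ satisfies $\nu[F]=0$ for every harmonic polynomial $F$ of degree at most $n$.

Use the expansion $|\xi-x|^{-1}=\sum_\ell|x|^\ell P_\ell(\hat x\cdot\xi)$ and Bernstein's inequality $|\nabla_SP_\ell|\le\ell$. For small $c'$ and large $d_a$,

$$\sup|V_\nu|\le d_a\sum_{\ell>n}\ell R^\ell\le e^{-c'\sqrt{d_a}}.$$

Take $b_j=(3+h_j)/2$ and $b'_j=(3-h_j)/2$. ∎
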